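# A short proof of a refinement of Jensen's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** R. Tinaztepe and G. Tinaztepe used abstract convexity to bound the Jensen gap from below for a convex function on $[0,\infty)$ with bounded first and second derivatives. We prove their theorem by checking the sign of a single derivative. The argument applies to any twice differentiable convex function with bounded second derivative on an interval, and it at least doubles their lower bound. It also gives the best constant in their inequality for each weight vector with at least two positive entries.

**Keywords:** Jensen inequality; Jensen gap; convex function; refinement; best constant

**Mathematics Subject Classification:** 26A51, 26D10, 26D15

## 1. Introduction

Let $f$ be convex on an interval $I$, let $x_1,\dots,x_n\in I$, and let $a_1,\dots,a_n$ be nonnegative numbers with sum $1$. Jensen's inequality says that the difference

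$$w_0:=\sum_{i=1}^n a_if(x_i)-f\left(\sum_{i=1}^n a_ix_i\right),$$

known as the Jensen gap, is nonnegative. A refinement replaces zero by a more informative lower bound. Familiar refinements involve the variance of the points and a lower bound for $f''$ (see, for example, [3]).

Tinaztepe and Tinaztepe [6, Theorem 4] obtained a refinement that uses an upper bound for $f''$ instead. They regard $w_0$ as a function of $n$ variables and estimate all its second partial derivatives to get a Lipschitz constant for its gradient. They then apply an optimality condition of Rubinov and Wu [5], from abstract convexity, on balls in the positive orthant, and finally enlarge the balls. We know of no other published proof of their theorem.

The closest earlier result to our argument is the standard inequality

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ \ge\ \frac1{2M}\|\nabla f(x)-\nabla f(y)\|^2 \tag{1.1}$$

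for convex functions on $\mathbb R^d$ with $M$-Lipschitz gradient; see Nesterov [4, Theorem 2.1.5]. Drori [2] showed that (1.1) can fail for a function defined only on a half-plane. On open intervals it remains true, as follows from [2, Theorem 3.2] or from D. Wachsmuth and G. Wachsmuth [7, Lemma 3.3]. It is closely related to Glaeser's inequality $(g')^2\le 2Mg$ for nonnegative functions on $\mathbb R$ with $|g''|\le M$; see [1] for versions on an interval.

We observe that the theorem of [6] follows from a weighted average of the scalar case of (1.1), and that under the hypotheses of [6] this case takes one differentiation. The differentiation is the classical energy device from second-order differential equations. We claim neither (1.1), nor its averaged form, nor that device as new. The contribution is the resulting short proof of the theorem, which uses none of the results cited above, together with the best constant.

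Section 2 fixes the notation and states the theorem. Section 3 contains the proofs, and Section 4 compares the bounds and the arguments.

## 2. Preliminaries

Throughout, $\mathbb R_+=[0,\infty)$, $I\subset\mathbb R$ is an interval with more than one point, and $M>0$. Derivatives at endpoints are one-sided. Sums run over $i=1,\dots,n$, and the weights satisfy $a_i\ge0$ and $\sum a_i=1$. We write

$$m=\sum a_ix_i,\qquad d_i=f'(x_i)-f'(m),$$

$$A=\max_i a_i,\qquad C=\left(\sum a_i^2+2\sum a_i^3+\Big(\sum a_i^2\Big)^2\right)^{1/2}.$$

In this notation, the result to be proved reads as follows.

**Theorem 1.** [6, Theorem 4] *Let $f:\mathbb R_+\to\mathbb R$ be convex and twice differentiable, with $f'$ bounded and $|f''|\le M$. Then, for all $x_1,\dots,x_n\in\mathbb R_+$,*

$$w_0\ \ge\ w_1:=\frac{1}{4MC}\sum a_i^2d_i^2. \tag{2.1}$$

The proof needs two facts from calculus. The derivative of a differentiable convex function is nondecreasing. A function with nonnegative (nonpositive) derivative on an interval is nondecreasing (nonincreasing) there.

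## 3. Main results

Theorem 1 is contained in the case $I=\mathbb R_+$ of the next statement, since $w_1\ge0$. The version for compact intervals [6, Corollary 5] is contained in it as well.

**Theorem 2.** *Let $f:I\to\mathbb R$ be convex and twice differentiable, with $f''\le M$. Then, for all $x_1,\dots,x_n\in I$,*

$$w_0\ \ge\ \frac1{2M}\sum a_id_i^2\ \ge\ \frac1{2MA}\sum a_i^2d_i^2\ \ge\ 2w_1. \tag{3.1}$$

*Proof.* For $t\in I$, put

$$\varphi(t)=f(t)-f'(m)(t-m)-\frac{\big(f'(t)-f'(m)\big)^2}{2M}.$$

Then

$$\varphi'(t)=\big(f'(t)-f'(m)\big)\left(1-\frac{f''(t)}M\right). \tag{3.2}$$

The second factor is nonnegative. By convexity, the first is nonpositive for $t\le m$ and nonnegative for $t\ge m$. Hence $\varphi$ is smallest at $m$, that is,

$$f(x_i)-f'(m)(x_i-m)-\frac{d_i^2}{2M}=\varphi(x_i)\ \ge\ \varphi(m)=f(m).$$

Multiply by $a_i$ and sum. Since $\sum a_i(x_i-m)=0$, this gives the first inequality in (3.1). The second holds because $0\le a_i\le A$, and the third because $A^2\le\sum a_i^2\le C^2$. $\square$

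This completes the proof of Theorem 1. Neither boundedness of $f'$ nor continuity of $f''$ was used.

By (3.1), the denominator $4MC$ in (2.1) can be replaced by $2MA$. The following supplement shows that it cannot be reduced further. We exclude $A=1$, where every term of (3.1) is zero.

**Proposition 3.** *Fix $M>0$ and weights with $A<1$. Suppose that $w_0\ge c\sum a_i^2d_i^2$ for all functions and points allowed in Theorem 1. Then $c\le 1/(2MA)$.*

*Proof.* Choose $k$ with $a_k=A$ and put $b=1/A>1$. Take $x_k=b$ and $x_i=0$ for $i\ne k$, so that $m=1$. For $j=1,2,\dots$, define

$$h_j(s)=M\min\big\{1,\ j\operatorname{dist}\big(s,\mathbb R\setminus(1,b)\big)\big\},\qquad f_j(t)=\int_0^t(t-s)h_j(s)\,ds .$$

Since $h_j$ is continuous and vanishes outside $(1,b)$, we have $f_j''=h_j\in[0,M]$ and $0\le f_j'\le M(b-1)$. Thus $f_j$ satisfies the hypotheses of Theorem 1. Both $f_j$ and $f_j'$ vanish on $[0,1]$, so the assumed inequality becomes

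$$Af_j(b)\ \ge\ cA^2f_j'(b)^2 .$$

As $j\to\infty$, $h_j$ increases to $M$ on $(1,b)$. Therefore $f_j(b)\to M(b-1)^2/2$ and $f_j'(b)\to M(b-1)$, and in the limit $c\le1/(2MA)$. $\square$

## 4. Numerical examples and comparisons

We first evaluate (3.1) on functions considered in [6].

**Example 4.** Let $f(x)=x^2$ and $M=2$. Then $d_i=2(x_i-m)$, and

$$\frac1{2M}\sum a_id_i^2=\sum a_i(x_i-m)^2=w_0 .$$

The first inequality in (3.1) is therefore an equality for all points and weights. The ratios $w_1/w_0$ reported for this function in [6, Tables 1, 3 and 5] are all below $14\%$.

**Example 5.** As in [6, Example 6], let $f(x)=x^3$, $x_i=i/15$ and $a_i=(2i-1)/25$ for $i=1,\dots,5$. Take $I=[0,1/3]$ and $M=2$. Then $m=19/75$ and $A=9/25$, and the values to six decimal places are as follows.

| $w_0$ | $\frac1{2M}\sum a_id_i^2$ | $\frac1{2MA}\sum a_i^2d_i^2$ | $w_1$ |
|---|---|---|---|
| 0.004281 | 0.002980 | 0.002183 | 0.000561 |

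We now compare the arguments. The proof of Theorem 2 dispenses with every main step in [6]: the function of $n$ variables, the estimates of its second derivatives, the Rubinov–Wu theorem, and the choice and enlargement of balls. Points with $x_i=0$ need no separate treatment.

One could also reach the first inequality in (3.1) by quoting (1.1), but that would leave the analytic work inside the citation. The usual proof of (1.1) first derives a quadratic upper bound for $f$, the descent lemma. It evaluates this bound at the auxiliary point $x-(\nabla f(x)-\nabla f(y))/M$ and compares the result with the tangent at $y$. On an interval, one must also check that the auxiliary point lies in the domain, or else extend $f$. The results for open sets in [2, Theorem 3.2] and [7, Lemma 3.3] subdivide a segment and add up estimates on the pieces. Those arguments cover several variables and do not require $f''$ to exist. In the setting of Theorem 1, the identity (3.2) replaces them.

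## 5. Conclusions

For a twice differentiable convex function on an interval with $f''\le M$, the refinement of Tinaztepe and Tinaztepe follows from the factorization (3.2). Convexity determines the sign of one factor, and the bound on $f''$ determines the sign of the other. The same computation removes the assumption that $f'$ is bounded and lowers the denominator to $2M\max_i a_i$, which is optimal whenever at least two weights are positive.
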